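\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amssymb,amsmath,url}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\proof{\par\noindent{\em Proof. }}
\def\eproof{\hfill{$\Box$}\bigskip}
\def\sus{\subset}
\def\ep{\varepsilon}
\def\hm{\widehat{m}}
\def\cov{\mathrm{cov}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\title{How many runs do P\'olya's proofreaders need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
P\'olya's formula estimates the number of errors in a~text from the findings
of two independent proofreaders. Klazar justified it in a~finite model where
a~proofreader is a~list of runs, exponentially long in the length $n$ of the
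text. We ask how many runs are needed. Let the proofreaders have $M$ and $N$
runs and read each position in fixed rational fractions $p,q\in(0,1)$ of them.
Consider texts with $m\le\gamma n$ errors, where $\gamma=\gamma(p,q)>0$, and
let $0<a\le m$. We prove that the least possible worst-case fraction of pairs
of runs in which the formula misses $m$ by more than $a$ has the order
$$
{\textstyle
\min\big(1,\ e^{-\Theta(a^2/m)}+\frac{m^2L^2}{a^2MN}+\frac LM+\frac LN\big),
\quad L=\log\frac{en}{m}\,.}
$$
The upper bound holds for all $m\le n$ and all $a\le m$ at once. Thus
$O(\sqrt n)$ runs per proofreader suffice for precision of order $\sqrt m$ as
$m\to\infty$, although on some text one such proofreader alone cannot beat
the order $n^{3/4}$. For $p=q=\frac12$ we obtain this precision by an explicit
construction.
\end{abstract}

\section{Introduction. $(p,n,M)$-proofreaders}

Two people read the same text independently. The first marks $x$ errors, the
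second marks $y$ errors, and $z$ errors get both marks. P\'olya \cite{poly}
estimates the total number of errors by $xy/z$, which statisticians know as the
Lincoln--Petersen estimator. Klazar \cite{klaz} proved a~theorem supporting
this formula in what he calls a~realistic model. There a~proofreader is
a~finite list of runs, and a~run is the set of positions that receive
attention. The merit of such a~model is that one can go through all its runs.
However, for a~text of length $n$ and an efficiency with denominator $l$,
Klazar's list has $l^n$ terms. How short can the two lists be if the formula is
still to work for every text? Theorems~\ref{thm_upper} and~\ref{thm_lower},
proved in Sections~\ref{sec_upper} and~\ref{sec_lower}, answer this question.
Section~\ref{sec_two} treats an explicit construction and estimates other than
P\'olya's, and Section~\ref{sec_concl} lists open problems.

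We write $[n]=\{1,\dots,n\}$ and $S^c=[n]\setminus S$. A~{\em text} is
a~nonempty set $T\sus[n]$, the set of positions of errors, and $m=|T|$.
Rational numbers $p,q\in(0,1)$ are fixed throughout, and $M,N\in\N$ are always
such that $pM$ and $qN$ are integers. By $f\ll g$ or $g\gg f$ we mean that
$f\le Cg$ for a~constant $C>0$ depending only on $p$ and $q$. We write
$f\asymp g$ if $f\ll g\ll f$. Logarithms are natural.

\begin{defi}[$(p,n,M)$-proofreaders]\label{def_one}
A~$(p,n,M)$-proofreader is an $M$-tuple $(S_1,\dots,S_M)$ of subsets of $[n]$,
called runs, such that every $i\in[n]$ lies in $S_j$ for exactly $pM$
indices $j$.
\end{defi}

\begin{defi}[two proofreaders]\label{def_two}
An $(n,M,N)$-pair $\mathcal R$ consists of a~$(p,n,M)$-proofreader $(S_j)$ and
a~$(q,n,N)$-proofreader $(U_k)$. For $S,U\sus[n]$ and a~text $T$, P\'olya's
estimate is
$$
\hm=\frac{|S\cap T|\cdot|U\cap T|}{|S\cap U\cap T|}\,,
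$$
with $\hm=+\infty$ if the denominator vanishes. Given $a>0$, we say that
$(S,U)$ fails on $T$ if $|\hm-m|>a$. We set
$$
{\textstyle
F_{\mathcal R}(T,a)=\frac1{MN}\,\big|\{(j,k)\in[M]\times[N]:\
(S_j,U_k)\text{ fails on }T\}\big|\,.}
$$
\end{defi}

Klazar's two proofreaders form such a~pair, and \cite[Theorem~1.5]{klaz} says
that for them $F_{\mathcal R}(T,a)\le6\exp(-ca^2/m)$ whenever $a\le m$, with
$c=c(p,q)>0$. They read distinct positions independently.
Definition~\ref{def_one} drops this property and retains the efficiency at each
position. Even pairwise independence of positions would force $M,N\ge n$,
because it makes the centered incidence vectors of the $n$ positions
orthogonal.

We set
$$
L=\log\frac{en}{m}\ \ (\ge1)\quad\text{and}\quad
\Psi=\frac{m^2L^2}{a^2MN}+\frac LM+\frac LN\,.
$$
Our two main theorems say that $\Psi$ is the price of having only $M$ and $N$
runs.

\begin{thm}\label{thm_upper}
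For all $n,M,N$ there is an $(n,M,N)$-pair $\mathcal R$ such that for every
text $T$ and every real $a\in(0,m]$,
$$
{\textstyle
F_{\mathcal R}(T,a)\ll\exp\big(-\frac{p^2q^2a^2}{288m}\big)+\Psi\,.}
$$
\end{thm}

\begin{thm}\label{thm_lower}
There are constants $\gamma,C>0$, depending only on $p$ and $q$, with the
following property. For every $(n,M,N)$-pair $\mathcal R$, every integer $m$
with $1\le m\le\gamma n$ and every real $a\in(0,m]$, some text $T$ with exactly
$m$ errors satisfies
$$
{\textstyle
F_{\mathcal R}(T,a)\gg\min\big(1,\ \exp\big(-\frac{Ca^2}{m}\big)+\Psi\big)\,.}
$$
\end{thm}

We draw two corollaries. The first one determines the numbers of runs for which
the limits in \cite[Corollaries 1.6 and 1.7]{klaz} survive. Let $\mathcal R_n$
be $(n,M_n,N_n)$-pairs, $n\in\N$, and let $T_n\sus[n]$ range over all sequences
of texts with $m_n=|T_n|\to\infty$. We call $(\mathcal R_n)$ {\em consistent}
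if always $F_{\mathcal R_n}(T_n,\ep m_n)\to0$ for every $\ep\in(0,1)$, and
{\em accurate} if always $F_{\mathcal R_n}(T_n,\omega_n\sqrt{m_n})\to0$ for
every sequence $\omega_n\to\infty$.

\begin{cor}\label{cor_runs}
Let the numbers $M_n$ and $N_n$ be given.
\begin{enumerate}
\item A~consistent sequence exists if and only if
$\min(M_n,N_n)/\log n\to\infty$.
\item An accurate sequence exists if and only if
$\min(M_n,N_n)/\log n\to\infty$ and $\liminf M_nN_n/n>0$.
\end{enumerate}
\end{cor}
\proof
Sufficiency follows from Theorem~\ref{thm_upper}, since $L\le\log(en)$,
$mL^2\le2n$, and we may assume that $\omega_n\le\sqrt{m_n}$. If
$\min(M_n,N_n)/\log n$ is bounded on a~subsequence, we use
Theorem~\ref{thm_lower} with $m=\lfloor\sqrt n\rfloor$ and $a=m/2$. If
$M_nN_n/n\to0$ on a~subsequence, we use it with $m=\lfloor\gamma n\rfloor$ and
$a=m/\sqrt{M_nN_n}$. In both cases $a/\sqrt m\to\infty$, while $\Psi$ stays
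bounded away from~$0$.
\eproof

For $\delta\in(0,1)$ let $\Delta$ be the infimum of the numbers $a$ such that
some $(n,M,N)$-pair has $F_{\mathcal R}(T,a)\le\delta$ for all texts with $m$
errors.

\begin{cor}\label{cor_radius}
There is a~constant $K=K(p,q)$ such that if $\delta\le1/K$,
$K\log(1/\delta)\le m\le\gamma n$ and $\min(M,N)\ge KL/\delta$, then
$$
\Delta\asymp\sqrt{m\log(1/\delta)}+\frac{m\log(en/m)}{\sqrt{\delta MN}}\,.
$$
\end{cor}
\proof
The right side $r$ is at most $2m/\sqrt K$. Use Theorem~\ref{thm_upper} with
$a=C'r$ and Theorem~\ref{thm_lower} with $a=r/C'$, choosing first $C'$ and then
$K$ large enough.
\eproof

By Corollary~\ref{cor_runs}, two accurate proofreaders with equally many runs
need the order of $\sqrt n$ runs each, and this many suffice. The pair in
Theorem~\ref{thm_upper} is found by a~random choice. For $p=q=\frac12$ an
accurate sequence can be written down.

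\begin{thm}\label{thm_explicit}
Let $p=q=\frac12$ and let $Q\ge2$ be a~power of $2$ with $Q^2\ge n$. The
explicit $(n,Q,Q)$-pair $\mathcal R$ described in Section~\ref{sec_two}
satisfies, for every text $T$ and every $a>0$,
$$
F_{\mathcal R}(T,a)\le\frac{56m}{a^2}+\frac{30}{\sqrt m}\,.
$$
\end{thm}

The last result concerns arbitrary rules, which may use the index of the run and
the positions of the detected errors.

\begin{prop}\label{prop_any}
There are $c=c(p)>0$ and $n_0=n_0(p)$ such that the following holds if
$n\ge n_0$ and $M\le n$. For every $(p,n,M)$-proofreader $(S_j)$ and any real
functions $\Phi_1,\dots,\Phi_M$ on subsets of $[n]$, there is a~text $T$ with
$m\ge n/8$ errors such that
$$
|\Phi_j(T\cap S_j)-m|\ge cn/\sqrt M
$$
for at least $cM$ indices $j$.
\end{prop}

The unions $S_j\cup U_k$ form a~$(p+q-pq,n,MN)$-proofreader. Hence no
replacement of P\'olya's formula can remove the condition
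$\liminf M_nN_n/n>0$ in Corollary~\ref{cor_runs}. The proposition also shows
that the formula can be more precise than its usual derivation, which starts
from $|S_j\cap T|\approx pm$. If $M\asymp\sqrt n$, then on some text this
approximation is off by $\gg n^{3/4}$ in a~positive fraction of runs, and yet
$\hm$ can have precision of order $\sqrt m$. The reason is that the deviations
of the two proofreaders enter the numerator of $\hm-m$ through their product.

To our knowledge the number of runs has not been studied for this estimator,
but several ingredients have precedents. The bias caused by mixing two strata,
which is proportional to a~product of two differences, goes back to Sekar and
Deming \cite{SD}. Product remainders underlie the doubly robust estimators of
Das, Kennedy and Jewell \cite{DKJ}, who work with independent random
individuals. For a~single family of sets, bounds on the number of seeds belong
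to the theory of samplers and extractors; see Canetti, Even and Goldreich
\cite{CEG} and Radhakrishnan and Ta-Shma \cite{RT}. Our Lemma~\ref{lem_tilt} is
a~relative of the seed bound in \cite{RT}, with relative deviations for
a~positive fraction of sets of arbitrarily small sizes. The squared logarithm
is familiar from upper bounds on restricted isometry constants, due to
Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} and, for matrices
with tensor columns, to Fengler and Jung \cite{FJ}. Theorem~\ref{thm_lower}
shows that in our problem no choice of runs avoids it.

\section{Proof of Theorem~\ref{thm_upper}}\label{sec_upper}

For $h>0$ let $[x]_h=\max(|x|-h,0)$. For a~real vector or matrix $z$ let
$D_h(z)$ be the square root of the sum of $[x]_h^2$ over the entries $x$ of
$z$. This is the Euclidean distance of $z$ from a~cube, so $D_h$ is convex and
$1$-Lipschitz. The theorem rests on the following proposition.

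\begin{prop}\label{prop_random}
Let $X$ be an $n\times M'$ matrix and $Y$ an $n\times N'$ matrix, with all
entries independent, such that $X_{ij}+p$ and $Y_{ik}+q$ are $0$--$1$ variables
with means $p$ and $q$. For a~text $T$ put
$$
{\textstyle
u_j=\sum_{i\in T}X_{ij},\quad v_k=\sum_{i\in T}Y_{ik},\quad
w_{jk}=\sum_{i\in T}X_{ij}Y_{ik}\,.}
$$
For every $\eta>0$ there is a~constant $C_\eta$ such that with probability at
least $1-\eta$ we have, for all texts $T$ and all $h\in[m]$, with
$\ep=\exp(-2h^2/m)$,
\begin{align*}
D_h(u)^2&\le C_\eta(M'm\ep+m^2L)\,,\\
D_h(v)^2&\le C_\eta(N'm\ep+m^2L)\,,\\
D_h(w)^2&\le C_\eta(M'N'm\ep+N'mL+m^2L^2)\,.
\end{align*}
\end{prop}

\noindent
{\bf Deduction of Theorem~\ref{thm_upper} from Proposition~\ref{prop_random}. }
Let $l$ and $l'$ be the denominators of $p$ and $q$ in lowest terms, so that
$M=lM'$ and $N=l'N'$ with $M',N'\in\N$. Fix a~set $I\sus\Z_l$ of size $pl$,
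take independent uniform elements $\zeta_{ij}\in\Z_l$, and put
$$
S_{j,r}=\{i\in[n]:\ \zeta_{ij}+r\in I\},\quad j\in[M'],\ r\in\Z_l\,.
$$
These $M$ sets always form a~$(p,n,M)$-proofreader. Independently, we define in
the same way a~$(q,n,N)$-proofreader with runs $U_{k,r'}$. For fixed $(r,r')$
the centered incidence matrices of the sets $S_{j,r}$ and $U_{k,r'}$ are
distributed as $X$ and $Y$. We take $\eta=1/(2ll')$ and fix an outcome in which
the three bounds hold for all $ll'$ choices of $(r,r')$. It remains to bound,
for each such choice, the fraction of failing pairs $(j,k)\in[M']\times[N']$.

Let $h=\lfloor pqa/12\rfloor$. If $h<\sqrt m$, then the exponential in the
theorem exceeds $e^{-2}$ and there is nothing to prove. So let $h\ge\sqrt m$.
Then $h\in[m]$ and $h\ge pqa/24$, and thus $\ep$ is at most that exponential.
The three counts in $\hm$ are $pm+u_j$, $qm+v_k$ and $pqm+qu_j+pv_k+w_{jk}$.
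If the last one is nonzero, then
\begin{equation}\label{eq_product}
\hm-m=\frac{u_jv_k-mw_{jk}}{pqm+qu_j+pv_k+w_{jk}}\,.
\end{equation}
Suppose that
$$
|u_j|\le pqm/6,\quad|v_k|\le pqm/6,\quad|w_{jk}|\le2h,\quad|u_jv_k|\le2hm\,.
$$
As $2h\le pqm/6$, the denominator in (\ref{eq_product}) is at least $pqm/2$,
and $|\hm-m|\le8h/(pq)\le a$. We count the violations of these four conditions,
using $h^2\ge m$ and $h\asymp a$.

If the first one is violated, then $[u_j]_h\ge pqm/12$. This happens for
a~fraction $\ll D_h(u)^2/(M'm^2)\ll\ep+L/M$ of the pairs. The second condition
is symmetric. The third one is violated for a~fraction at most
$$
\frac{D_h(w)^2}{M'N'h^2}\ll\ep+\frac LM+\frac{m^2L^2}{a^2MN}\,.
$$
If the fourth one is violated, then $|u_j|,|v_k|>2h$ because both numbers are
at most $m$. Hence $[u_j]_h[v_k]_h\ge|u_jv_k|/4>hm/2$. This happens for
a~fraction at most
$$
\frac{4D_h(u)^2D_h(v)^2}{M'N'h^2m^2}\ll
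\frac1{h^2}\Big(\ep+\frac{mL}M\Big)\Big(\ep+\frac{mL}N\Big)\ll\ep+\Psi\,.
$$
Adding the four bounds gives the theorem.
\eproof

For the proposition we need three published inequalities. They are, in this
order, Hoeffding's inequality \cite[Theorem~2.8]{BLM}, the convex concentration
inequality \cite[Theorem~6.10]{BLM}, and a~case of \cite[Theorem~4.4.5]{Ver}.

\begin{thm}\label{thm_tools}
Let $t>0$.
\begin{enumerate}
\item If $Z$ is a~sum of $m$ independent centered random variables, each
ranging in an interval of length $1$, then $\Pr(|Z|>t)\le2\exp(-2t^2/m)$.
\item If $f\colon[0,1]^d\to\R$ is convex and $\lambda$-Lipschitz in the
Euclidean norm and $\xi\in[0,1]^d$ has independent coordinates, then
$\Pr(f(\xi)>\E f(\xi)+\lambda t)\le\exp(-t^2/2)$.
\item An $m\times d$ matrix with independent centered entries in $[-1,1]$ has,
with probability at least $1-2\exp(-t^2)$, operator norm at most
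$C_1(\sqrt m+\sqrt d+t)$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{thm}

\noindent
{\bf Proof of Proposition~\ref{prop_random}. }
Fix $T$ and $h$, and let $X_T$ and $Y_T$ consist of the rows indexed by $T$.
Item~1 applies to every entry $Z$ of $u$ and $v$ and, conditionally on $Y$, to
every entry of $w$. It gives
$$
\E[Z]_h^2=\int_0^\infty2x\Pr(|Z|>h+x)\,dx
\le\ep\int_0^\infty4xe^{-2x^2/m}\,dx=m\ep\,.
$$
The functions $D_h(u)$ of $X_T$ and $D_h(v)$ of $Y_T$ are convex and
$\sqrt m$-Lipschitz. For fixed $Y$, the function $D_h(w)=D_h(X_T^{\top}Y_T)$ of
$X_T$ is convex and $\|Y_T\|$-Lipschitz, where $\|\cdot\|$ is the operator
norm. Let $t=\sqrt{bmL}$, where $b>4$ is a~constant. By items~2 and~3, outside
an event of probability at most $5e^{-t^2/2}$ we have
\begin{align*}
D_h(u)&\le\sqrt{M'm\ep}+t\sqrt m\,,\qquad D_h(v)\le\sqrt{N'm\ep}+t\sqrt m\,,\\
D_h(w)&\le\sqrt{M'N'm\ep}+C_1t(\sqrt m+\sqrt{N'}+t)\,.
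\end{align*}
Squaring yields the stated bounds. There are $m\binom nm\le e^{2mL}$ pairs
$(T,h)$ with $|T|=m$. So the total exceptional probability is at most
$\sum_{m\ge1}5e^{-(b/2-2)m}$, which is below $\eta$ for large $b$.
\eproof

\section{Proof of Theorem~\ref{thm_lower}}\label{sec_lower}

In this section $\mathcal R$, $m\le\gamma n$ and $a\in(0,m]$ are fixed, and
$\gamma=\gamma(p,q)>0$ is sufficiently small. Let $F^*$ be the maximum of
$F_{\mathcal R}(T,a)$ over all texts with $m$ errors.

\begin{prop}\label{prop_three}
The following bounds hold, with a~constant $C=C(p,q)$.
\begin{enumerate}
\item $F^*\gg\min(1,L/M)$ and $F^*\gg\min(1,L/N)$.
\item $F^*\gg\exp(-Ca^2/m)$.
\item $F^*\gg\min\big(1,\,m^2L^2/(a^2MN)\big)$.
\end{enumerate}
\end{prop}

\noindent
Theorem~\ref{thm_lower} follows by adding these four inequalities. Item~3 is
the main one. To prove it, we first defeat the formula by a~probability measure
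on $[n]$ and then turn the measure into a~text. We prepare these two steps now
and prove the proposition afterwards.

Let $\beta=\frac12\min(1-p,1-q)$ and call a~set $S\sus[n]$ {\em light} if
$|S^c|\ge\beta n$. The average of $|S_j^c|/n$ is $1-p\ge2\beta$. So at least
$\beta M$ of the runs $S_j$ are light, and likewise at least $\beta N$ of the
runs $U_k$. Two sets $S$ and $U$ split $[n]$ in the cells
$$
V_{11}=S\cap U,\quad V_{10}=S\setminus U,\quad V_{01}=U\setminus S,\quad
V_{00}=(S\cup U)^c\,.
$$
If $t_{xy}=|T\cap V_{xy}|$ and $t_{11}>0$, then
\begin{equation}\label{eq_cells}
\hm-m=\frac{t_{10}t_{01}}{t_{11}}-t_{00}\,.
\end{equation}
For a~probability measure $\nu$ on $[n]$ we write $\nu_{xy}=\nu(V_{xy})$ and
$$
\rho_\nu(S,U)=\frac{\nu(S)\nu(U)}{\nu(S\cap U)}-1
=\frac{\nu_{10}\nu_{01}}{\nu_{11}}-\nu_{00}\,,
$$
with the value $+\infty$ if $\nu_{11}=0$. We call $\nu$ {\em admissible} if
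$\frac1{2n}\le\nu(i)\le\frac1{4m}$ for all $i\in[n]$. Admissible measures form
a~convex set which contains the uniform measure $\pi$. Finally, let
$\Lambda=\frac12\log\frac n{4m}$. As $\gamma$ is small, $\Lambda\asymp L$ and
$\Lambda$ exceeds any prescribed constant.

\begin{lem}\label{lem_tilt}
Let $S_1,\dots,S_s$ be light sets, $0<\theta\le\frac12$ and
$\theta^2s\le\Lambda$. Then there is an admissible measure $\nu$ such that
$$
|\nu(S_j)-\pi(S_j)|\ge\beta\theta\,\pi(S_j)/16
$$
for at least $s/8$ indices $j$.
\end{lem}
\proof
Let $z_{ij}=1$ if $i\in S_j$, and $z_{ij}=-1$ otherwise. Put
$R=e^{3\Lambda/2}$ and $\eta=e^{-\Lambda/2}$, so that $4mR=\eta n$. For
$\sigma\in\{-1,1\}^s$ we define
$$
f_\sigma(i)=\prod_{j=1}^s(1+\theta\sigma_jz_{ij}),\quad
g_\sigma(i)=\min(f_\sigma(i),R),\quad H_\sigma=\{i:\ f_\sigma(i)>R\}\,.
$$
We view $g_\sigma$ as a~measure on $[n]$ and set
$\mu_\sigma=g_\sigma/g_\sigma([n])$. For every $i$, the average of
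$f_\sigma(i)$ over all $\sigma$ is $1$ and that of $f_\sigma(i)^2$ is
$(1+\theta^2)^s\le e^\Lambda$. So the values above $R$ contribute at most
$e^\Lambda/R=\eta$ to the first average. Consequently the average $G$ of
$g_\sigma([n])$ is at least $(1-\eta)n\ge n/2$, and the average of
$g_\sigma(H_\sigma)$ is at most $\eta n$.

From now on we choose $\sigma$ with probability $2^{-s}g_\sigma([n])/G$. Then
$$
\Pr\big(g_\sigma([n])<4mR\big)\le\frac{4mR}G\le2\eta\quad\text{and}\quad
\E\,\mu_\sigma(H_\sigma)\le\frac{\eta n}G\le2\eta\,.
$$
Call $\sigma$ {\em regular} if $\mu_\sigma(i)\le\frac1{4m}$ for all $i$ and
$\mu_\sigma(H_\sigma)\le\beta/4$. This has probability at least
$1-2\eta-8\eta/\beta\ge\frac78$.

Fix $j$ and write $S=S_j$. Call $\sigma$ {\em stuck at $j$} if it is regular and
$$
|\mu_\sigma(S)-\pi(S)|<\beta\theta\,\pi(S)/8\,.
$$
In this case $S\ne\emptyset$ and, since $S$ is light, both
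$\mu_\sigma(S)/\pi(S)$ and $\mu_\sigma(S^c)/\pi(S^c)$ lie in
$[1-\frac\theta8,1+\frac\theta8]$. In particular,
$\mu_\sigma(S^c)\ge\beta/2\ge2\mu_\sigma(H_\sigma)$.

Let $\sigma^+$ and $\sigma^-$ differ only in the $j$-th coordinate, where
$\sigma^\pm_j=\pm1$, and write $g^\pm=g_{\sigma^\pm}$. We claim that they are
not both stuck at $j$. Suppose that they are. We have $g^+\ge g^-$ on $S$ and
$g^+\le g^-$ on $S^c$. On the set $S^c\setminus H_{\sigma^-}$, which carries at
least half of $g^-(S^c)$, we have $g^+=\frac{1-\theta}{1+\theta}g^-$. Hence
$g^+(S^c)\le g^-(S^c)/(1+\theta)$ and
$$
1+\theta\le\frac{g^+(S)/g^+(S^c)}{g^-(S)/g^-(S^c)}
\le\Big(\frac{1+\theta/8}{1-\theta/8}\Big)^2
\le\Big(1+\frac{4\theta}{15}\Big)^2<1+\theta\,,
$$
a~contradiction.

Since $\frac13\le g^+/g^-\le3$ everywhere, the probabilities of $\sigma^+$ and
$\sigma^-$ differ by a~factor of at most $3$. So $\sigma$ is stuck at $j$ with
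probability at most $\frac34$, and it is regular but not stuck at $j$ with
probability at least $\frac18$. Summing over $j$ we find a~regular $\sigma$
that is not stuck at $s/8$ or more indices. We take
$\nu=(\pi+\mu_\sigma)/2$.
\eproof

The random text in the next lemma is Ohlsson's sequential Poisson sample
\cite{Ohl}.

\begin{lem}\label{lem_round}
Let $C_0=3\cdot44^2$, let $C_0\sqrt m\le a\le\beta m/10$ and let $\nu$ be
admissible. There is a~random text $T$ with exactly $m$ errors such that every
pair of light sets $S,U$ with $|\rho_\nu(S,U)|>10a/m$ fails on $T$ with
probability at least $44^{-4}/2$.
\end{lem}
\proof
We begin with a~standard moment estimate. Let $Z$ be a~sum of independent
$0$--$1$ variables with means at most $\frac12$. Then
\begin{equation}\label{eq_sign}
{\textstyle
\Pr(Z\le\E Z)\ge\frac1{44},\quad\text{and}\quad
\Pr(Z\ge\E Z)\ge\frac1{44}\ \text{ if }\ \E Z\ge\frac14\,.}
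\end{equation}
Indeed, if $\E Z<\frac14$, then $\Pr(Z=0)\ge\frac34$. Otherwise $W=Z-\E Z$ has
variance $v\ge\frac18$, and $\E W^4\le3v^2+v\le11v^2$. By H\"older's
inequality, $\E|W|\ge\sqrt{v/11}$. The positive and the negative part of $W$
both have mean $\E|W|/2$, and the Cauchy--Schwarz inequality gives
(\ref{eq_sign}).

Let $\xi_1,\dots,\xi_n$ be independent and uniform in $[0,1]$. Let $T$ consist
of the $m$ positions with the smallest ratios $\xi_i/\nu(i)$, and put
$$
T^\pm=\{i:\ \xi_i\le(m\pm a)\nu(i)\},\qquad t^\pm_{xy}=|T^\pm\cap V_{xy}|\,.
$$
Since $(m+a)\nu(i)\le\frac12$, the count $t^\pm_{xy}$ has mean
$(m\pm a)\nu_{xy}$ and satisfies (\ref{eq_sign}). Counts in different cells are
independent. The size $|T^\pm|$ has mean $m\pm a$ and variance at most $2m$. By
Chebyshev's inequality,
\begin{equation}\label{eq_sandwich}
T^-\sus T\sus T^+
\end{equation}
holds outside an event of probability at most $4m/a^2\le44^{-4}/2$. It
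therefore suffices to find an event of probability at least $44^{-4}$ which
together with (\ref{eq_sandwich}) implies failure.

If $\E t^-_{11}<\frac14$, then $\E t^+_{11}\le\frac12$ and we take the event
$t^+_{11}=0$. Next let $\E t^-_{10}<\frac14$. As
$\nu_{10}+\nu_{00}=\nu(U^c)\ge\beta/2$, we have
$\E t^-_{00}\ge(m-a)\beta/2-\frac14>a\ge1$. With probability at least
$\frac1{88}$ we have $t^+_{10}=0$ and $t^-_{00}>a$, and by (\ref{eq_cells})
this event will do. The case $\E t^-_{01}<\frac14$ is symmetric.

Now assume that these three means are at least $\frac14$, and write
$\alpha=a/m\le\frac1{20}$ and $\rho=\rho_\nu(S,U)$. If $\rho>10\alpha$, we take
the event that $t^-_{10},t^-_{01}$ are at least their means and
$t^+_{11},t^+_{00}$ are at most their means. Then $t_{11}=0$ or, by
(\ref{eq_cells}),
$$
\frac{\hm-m}m\ge\frac{(1-\alpha)^2}{1+\alpha}(\rho+\nu_{00})-(1+\alpha)\nu_{00}
\ge(1-3\alpha)\rho-4\alpha>\alpha\,.
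$$
If $\rho<-10\alpha$, then $\nu_{00}>10\alpha$ and so $\E t^-_{00}\ge\frac14$ as
well. We take the event that $t^+_{10},t^+_{01}$ are at most their means and
$t^-_{11},t^-_{00}$ are at least their means. Since
$(1+\alpha)^2/(1-\alpha)\le1+4\alpha$, we get
$$
\frac{\hm-m}m\le(1+4\alpha)(\rho+\nu_{00})-(1-\alpha)\nu_{00}
\le\rho+5\alpha<-\alpha\,.
$$
By (\ref{eq_sign}), each of the last two events has probability at least
$44^{-4}$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_three}. }
1.~Let
$$
s=\min\Big((1-p)M,\ \Big\lfloor\frac{\log(n/m)}{\log(e/(1-p))}\Big\rfloor\Big)
\gg\min(M,L)\,.
$$
Choose $s$ of the $M$ indices uniformly at random. A~given position lies in
none of the chosen runs $S_j$ with probability
$$
\binom{(1-p)M}s\Big/\binom Ms\ge\Big(\frac{1-p}e\Big)^s\ge\frac mn\,.
$$
So some $s$ runs are all disjoint from one text with $m$ errors. For them
$\hm=+\infty$, and $F^*\ge s/M$. The other bound is symmetric.

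\medskip
2.~Let $T$ be a~uniformly random $m$-element subset of $[n]$. It suffices to
show that each pair of light sets $S,U$ fails with probability
$\gg\exp(-Ca^2/m)$. As $m\le\beta n/2$, we have
$\Pr(T\cap S=\emptyset)\ge(\beta/2)^m$. This settles the cases $m<16/\beta^2$
and $a>\beta^2m/100$, and we assume that neither occurs.

Put $A=|S\cap T|$ and $B=|U\cap T|$. Call $T$ {\em typical} if
$A,B\le(1-\beta/2)m$, $t_{01}\le|V_{01}|/2$ and $t_{00}\le|V_{00}|/2$. By the
inequalities of Chebyshev and Markov, this has probability at least
$1-2/(\beta^2m)-4m/n\ge\frac34$. Let $\mathcal G$ be the family of typical
texts on which $(S,U)$ does not fail. We may assume that
$\Pr(\mathcal G)\ge\frac12$, for otherwise failure has probability at least
$\frac14$.

For $T\in\mathcal G$ we have $\hm\ge(1-\beta/4)m\ge\frac78m$, and so
$1-A/\hm$ and $1-B/\hm$ are at least $\beta/4$. From $t_{11}=AB/\hm$ we get
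$$
t_{01}=B\Big(1-\frac A\hm\Big)\ge\frac{\beta B}4,\qquad
t_{00}=\hm\Big(1-\frac A\hm\Big)\Big(1-\frac B\hm\Big)+m-\hm
\ge\frac{\beta^2m}{25}\,.
$$
Let $y=\min(t_{01},t_{00})$, so that $1\le y\le m$. The ratio
$t_{11}/A=B/\hm$ is at most $5t_{01}/(\beta m)$, and it is also at most
$1\le25t_{00}/(\beta^2m)$. Thus
$2at_{11}/A\le50ay/(\beta^2m)\le y/2$. The integer
$\tau=\lfloor2at_{11}/A\rfloor+1$ therefore satisfies
\begin{equation}\label{eq_tau}
\tau\le y\quad\text{and}\quad\tau^2/y\le2+5000\beta^{-4}a^2/m\,.
\end{equation}

We condition on a~value of $T\cap S$ that occurs in $\mathcal G$. This fixes
$A$, $t_{11}$ and $\tau$. The variable $z=t_{01}$ has a~distribution $P(z)$
proportional to $\binom{|V_{01}|}z\binom{|V_{00}|}{m-A-z}$, and it determines
both $\hm=A+Az/t_{11}$ and whether $T\in\mathcal G$. Let $z$ be a~value for
which $T\in\mathcal G$. Changing $z$ by $\tau$ changes $\hm$ by more than $2a$,
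so both values $z\pm\tau$ give failure. For integers $x\ge\tau$ we have
$$
\frac{(x-\tau)!\,(x+\tau)!}{x!^2}
=\prod_{i=1}^\tau\Big(1+\frac\tau{x-\tau+i}\Big)\le e^{6\tau^2/x}\,,
$$
because for $\tau\le x/2$ each factor is at most $1+2\tau/x$, and for
$\tau>x/2$ the left side is at most $\binom{2x}x\le4^x$. By typicality, the
four numbers $t_{01}$, $t_{00}$, $|V_{01}|-t_{01}$ and $|V_{00}|-t_{00}$ are at
least $y$. Hence
$$
P(z-\tau)+P(z+\tau)\ge2\sqrt{P(z-\tau)P(z+\tau)}\ge2P(z)e^{-12\tau^2/y}\,.
$$
We sum this over all such $z$, counting each failing value at most twice, and
average over $T\cap S$. By (\ref{eq_tau}), failure has probability at least
$\frac12\exp(-24-60000\beta^{-4}a^2/m)$.

\medskip
3.~We set
$$
\alpha=\frac am,\qquad\theta'=\sqrt{\frac\Lambda N},\qquad
\theta=\frac{10^6\alpha}{\beta^2\theta'}\,.
$$
Then $\Lambda/(\theta^2M)\asymp m^2L^2/(a^2MN)$, and we have to show that
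$F^*\gg\min(1,\Lambda/(\theta^2M))$. This follows from item~1 if
$\theta>\frac12$ or $\theta'>\frac12$, and from item~2 if $a<C_0\sqrt m$. In
the remaining case $\alpha\le10^{-6}\beta^2$, and Lemma~\ref{lem_round} is
applicable.

Let $s=\min(\lceil\beta M\rceil,\lfloor\Lambda/\theta^2\rfloor)\ge1$. We use
Lemma~\ref{lem_tilt} twice, for $s$ light runs $S_j$ with the parameter
$\theta$, and for all light runs $U_k$ with the parameter $\theta'$. We get
admissible measures $\nu_1$ and $\nu_2$, and sets $J$ and $J'$ of indices for
which the inequality of the lemma holds, with $|J|\ge s/8$ and
$|J'|\ge\beta N/8$. Consider the six admissible measures $\nu_0=\pi$, $\nu_1$,
$\nu_2$ and their three midpoints. We claim that for every
$(j,k)\in J\times J'$, one of the six has $|\rho_\nu(S_j,U_k)|>10\alpha$.

Suppose not, and write $S=S_j$ and $U=U_k$. Then $S\cap U\ne\emptyset$, and for
each of the six measures the covariance $\cov_\nu=\nu(S\cap U)-\nu(S)\nu(U)$
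satisfies
$$
|\cov_\nu|=\frac{|\rho_\nu|}{1+\rho_\nu}\,\nu(S)\nu(U)\le20\alpha\,\nu(S)\nu(U)\,.
$$
For any two probability measures we have the mixing identity
$$
(\nu(S)-\nu'(S))(\nu(U)-\nu'(U))=4\,\cov_{(\nu+\nu')/2}-2\,\cov_\nu-2\,\cov_{\nu'}\,.
$$
Let $d(x,y)=|x-y|/(x+y)$ for $x,y>0$. It follows that any two of the measures
$\nu_0,\nu_1,\nu_2$ satisfy
\begin{equation}\label{eq_triangle}
d(\nu(S),\nu'(S))\cdot d(\nu(U),\nu'(U))\le60\alpha\,.
\end{equation}
The function $d(x,y)=\tanh(\frac12|\log(x/y)|)$ is a~metric, because $\tanh$ is
increasing and subadditive on $[0,\infty)$. If $|x-y|\ge ty$ with $t\le1$, then
$d(x,y)\ge t/3$. So by the choice of $J$ and $J'$,
$$
d(\nu_0(S),\nu_1(S))\ge\beta\theta/48\quad\text{and}\quad
d(\nu_0(U),\nu_2(U))\ge\beta\theta'/48\,.
$$
By the triangle inequality, the first factor in (\ref{eq_triangle}) is at least
$\beta\theta/96$ for two of the three pairs of measures, and the second factor
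is at least $\beta\theta'/96$ for two of them. For some pair both bounds hold,
and then the product is at least $10^6\alpha/96^2>60\alpha$. This contradiction
proves the claim.

Hence a~single admissible measure $\nu$ has $|\rho_\nu(S_j,U_k)|>10\alpha$ for
at least $|J||J'|/6$ pairs of light runs. For the random text of
Lemma~\ref{lem_round} we obtain
$$
F^*\ge\E\,F_{\mathcal R}(T,a)\gg\frac{|J||J'|}{MN}\gg\frac sM
\gg\min\Big(1,\frac\Lambda{\theta^2M}\Big)\,.
$$
\eproof

\section{Proofs of Theorem~\ref{thm_explicit} and Proposition~\ref{prop_any}}
\label{sec_two}

The characters below come from binary BCH codes, which Alon, Babai and Itai
\cite{ABI} used to build small sample spaces with limited independence. Here
the sample points serve as positions and the random variables as runs. The
fourth moment bound is the classical one for sets with distinct pairwise sums,
see \cite{Rud}.

\medskip\noindent
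{\bf Proof of Theorem~\ref{thm_explicit}. }
Let $\F$ be the field with $Q$ elements and $\mathrm{Tr}$ its trace to $\F_2$.
We identify $[n]$ with any subset of $\F^2$ and put
$$
\chi_t(x,y)=(-1)^{\mathrm{Tr}(tx+t^3y)},\quad t\in\F\,.
$$
We split $\F$ in two sets $I$ and $I'$ of size $Q/2$. The runs of the first
proofreader are the $Q$ sets $\{i\in[n]:\chi_s(i)=\sigma\}$ with $s\in I$ and
$\sigma=\pm1$. The runs of the second one are the sets
$\{i\in[n]:\chi_t(i)=\sigma'\}$ with $t\in I'$ and $\sigma'=\pm1$. Each
position lies in half of the runs of either proofreader.

For $s\ne t$, the pair $(s+t,s^3+t^3)$ determines $\{s,t\}$, since
$s^3+t^3=(s+t)^3+st(s+t)$. So the products $\chi_s\chi_t$, indexed by the
two-element sets $\{s,t\}$, are distinct nontrivial characters of $\F^2$.

Fix a~text $T$, choose $(s,\sigma,t,\sigma')$ uniformly, and set
$$
{\textstyle
u=\sigma\sum_{i\in T}\chi_s(i),\quad v=\sigma'\sum_{i\in T}\chi_t(i),\quad
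w=\sigma\sigma'\sum_{i\in T}\chi_s(i)\chi_t(i)\,.}
$$
The three counts in $\hm$ are $(m+u)/2$, $(m+v)/2$ and $(m+u+v+w)/4$. If the
last one is nonzero, then
$$
\hm-m=\frac{uv-mw}{m+u+v+w}\,.
$$
Parseval's identity gives $\E w^2\le Q^2m/(Q/2)^2=4m$. For $r\in\F$ let
$c_r=\sum_{i\in T}\chi_r(i)$, and let $f=\sum_rc_r\chi_r$ and
$\Sigma=\sum_rc_r^2$. By Parseval's identity for $f^2$, the average of $f^4$
over $\F^2$ equals $\Sigma^2+4\sum_{\{r,r'\}}c_r^2c_{r'}^2\le3\Sigma^2$. By
H\"older's inequality,
$$
{\textstyle\Sigma=\sum_{i\in T}f(i)\le m^{3/4}(3Q^2\Sigma^2)^{1/4}\,,}
$$
that is, $\Sigma\le\sqrt3\,Qm^{3/2}$. Therefore
$\E u^2+\E v^2=2\Sigma/Q\le2\sqrt3\,m^{3/2}$ and, as $u$ and $v$ are
independent, $\E u^2v^2\le3m^3$. The random signs make $u$, $v$ and $w$
orthogonal. Thus
$$
\E(uv/m-w)^2\le(\sqrt3+2)^2m<14m,\qquad\E(u+v+w)^2<7.5\,m^{3/2}\,.
$$
Failure implies that $|uv/m-w|>a/2$ or $|u+v+w|>m/2$, and Markov's inequality
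completes the proof.
\eproof

The next proof compares sign vectors differing in one coordinate, as in
Assouad's method for minimax bounds \cite{Ass}.

\medskip\noindent
{\bf Proof of Proposition~\ref{prop_any}. }
Now let $\beta=(1-p)/2$. As before, $|S_j^c|\ge\beta n$ for at least $\beta M$
indices $j$. Take independent uniform signs $\sigma_1,\dots,\sigma_M$ and,
independently of them, independent uniform $\xi_1,\dots,\xi_n\in[0,1]$. Let
$\phi(x)$ be the point of $[\frac14,\frac34]$ nearest to
$\frac12+x/(12\sqrt M)$, and put
$$
{\textstyle
X_i=\sum_{j:\,i\notin S_j}\sigma_j,\qquad T=\{i:\ \xi_i\le\phi(X_i)\}\,.}
$$
Chebyshev's inequality, applied for fixed signs, gives
$\Pr(|T|<n/8)\le16/n\le\frac1{16}$ for large $n$.

Fix $j$ with $|S_j^c|\ge\beta n$. Let $T^-\sus T^+$ be the two values of $T$
for $\sigma_j=-1$ and $\sigma_j=1$, with all other variables kept. They have
the same intersection with $S_j$. For $i\notin S_j$ we have
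$\Pr(|X_i-\sigma_j|>2\sqrt M)\le\frac14$. So with probability at least
$\frac12$ over the other signs, at least $\beta n/2$ positions $i\notin S_j$
have $|X_i-\sigma_j|\le2\sqrt M$. Given such signs, these positions lie in
$T^+\setminus T^-$ independently with probability $1/(6\sqrt M)$.

Let $\lambda=\beta n/(12\sqrt M)$. Since $M\le n$, we have $\lambda\ge8$ for
large $n$. By Chebyshev's inequality, $|T^+|-|T^-|\ge\lambda/2$ with overall
probability at least $\frac14$. When this happens, the number
$\Phi_j(T\cap S_j)$ is at distance at least $\lambda/4$ from $|T|$ for one of
the two values of $\sigma_j$. Hence, with probability at least
$\frac18-\frac1{16}$, this distance is at least $\lambda/4$ and $|T|\ge n/8$.
Summing over $j$ gives the proposition with $c=\beta/48$.
\eproof

\section{Concluding remarks}\label{sec_concl}

Theorem~\ref{thm_lower} cannot hold for all $m\le n$. If $p=q=\frac12$ and $S$
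and $U$ cut $[n]$ in four equal cells, then the proofreaders $(S,S^c)$ and
$(U,U^c)$ give the exact answer on the text $[n]$. We have not determined the
transition for $\gamma n<m<n$, nor the best constant in the exponential term.

We leave three further questions open. Can the bound of
Theorem~\ref{thm_upper} be attained by an explicit pair? The bound in
Theorem~\ref{thm_explicit} has the right number of runs but only a~polynomial
tail. Can a~rule that uses the positions of the detected errors reduce the
factor $\log(en/m)$ in Corollary~\ref{cor_radius}? Proposition~\ref{prop_any}
concerns only texts with $m\asymp n$. Finally, suppose that there are $r\ge3$
independent proofreaders with $M$ runs each. Proposition~\ref{prop_any},
applied to the unions of their runs, shows that precision of order $\sqrt m$
requires $M$ to be at least of order $n^{1/r}$. Is this order sufficient for
a~formula which, like P\'olya's, uses only the counts and not the efficiencies?

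\end{document}
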